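# THE CRITICAL SOBOLEV BOUND IN THE OPTIMAL THICKNESS PROBLEM FOR A PLATE WITH AN OBSTACLE

Claude

*Autonomous unpublished manuscript*

Bock and Lovíšek [3] proved that a plate with an obstacle has an optimal thickness among the functions which are bounded from below by a positive constant and lie in a ball of $H^2(\Omega)$. They prescribe no pointwise upper bound. We determine how far $H^2$ can be enlarged in the scale $W^{s,p}$. For an unbounded thickness, the deflection is understood as the minimizer of the energy among all admissible deflections.

Existence persists for $sp\ge2$. In the borderline case $sp=2$, which includes $H^1$, we assume piecewise regular supports and an obstacle which some admissible deflection clears by a positive distance. Our main result is that existence fails for every $sp<2$. For each nonzero square integrable load under which the thinnest plate keeps a positive distance from the obstacle, we construct a desired deflection for which the distributed cost has no minimizer.

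The classical counterexamples for controls in coefficients ([12], [10], see also [5]) come from oscillations. Here the admissible set is strongly compact in $L^r$, with $r$ as large as we please if $p=2$ and $s$ is close to 1. The cause is instead a Lavrentiev phenomenon, known for weighted energies from Zhikov [13]. We borrow from Balci, Diening and Surnachev [2] the use of a Cantor set and of its smoothed staircase function. These works concern a fixed coefficient, whereas our main task is to show that no other coefficient produces the limit state. Second order control problems with singular weights are solved, in suitably chosen classes of weak solutions, in [6] and [9]. Limits of very stiff plates are studied in [4].

## 1. The Existence Theorem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain whose boundary is divided into a clamped part $\Gamma_1$, a simply supported part $\Gamma_2$ and a free part $\Gamma_3$. For an obstacle $\varphi$ put

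$$V=\{v\in H^2(\Omega): v=0\text{ on }\Gamma_1\cup\Gamma_2,\ \partial_nv=0\text{ on }\Gamma_1\},\qquad K=\{v\in V:v\ge\varphi\text{ a.e.}\}.\tag{1}$$

We always assume that $K\ne\emptyset$ and that $V$ contains no nonzero affine function. For $\mu\in(0,1)$ let

$$q(u,v)=\mu\,\Delta u\,\Delta v+(1-\mu)\nabla^2u:\nabla^2v,\qquad q(v)=q(v,v).\tag{2}$$

Then $(\int_\Omega q(v))^{1/2}$ is an equivalent norm on $V$, and $V$ is compactly imbedded in $C(\bar\Omega)$.

Let $f\in V^*$ and $m>0$. For a measurable thickness $e:\Omega\to[m,\infty)$ the energy is

$$\Pi_e(v)=\frac12\int_\Omega e^3q(v)-[f,v]\in(-\infty,+\infty].\tag{3}$$

If $\Pi_e$ is finite somewhere on $K$, it has a unique minimizer $u(e)$ on $K$. This is the only $u\in K$ of finite energy such that

$$\int_\Omega e^3q(u,v-u)\ge[f,v-u]\quad\text{for every }v\in K\text{ of finite energy}.\tag{4}$$

For bounded $e$ this is the inequality of [3], with the material constant absorbed in $f$.

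For $s>0$ and $1<p<\infty$ let

$$U=W^{s,p}(\Omega),\qquad U_{ad}=\{e\in U:\|e\|_U\le M,\ e\ge m\},\qquad M>\|m\|_U.\tag{5}$$

**Problem P.** Given $z_d\in L^2(\Omega)$, minimize over $U_{ad}$ the functional

$$J(e)=\int_\Omega(u(e)-z_d)^2.\tag{6}$$

In the borderline case we use two further assumptions:

(7) $\Gamma_1$ and $\Gamma_2$ are finite, possibly empty, unions of closed arcs of positive length, and the arcs of $\Gamma_2$ are of class $C^{1,1}$;

(8) there are $v\in V$ and $c_0>0$ with $v\ge\varphi+c_0$ a.e.

**Theorem 1.** *Let either $sp>2$, or $sp=2$ and let (7), (8) hold. Then Problem P has a solution for every $f\in V^*$ and $z_d\in L^2(\Omega)$.*

For $sp>2$ the space $U$ is compactly imbedded in $C(\bar\Omega)$, and [3, Theorem 1] applies. For $sp=2$ the plate operator need not map $K$ into $V^*$, and we need a density lemma. Its proof combines an observation on BMO weights (cf. [8]) with Lipschitz truncation (cf. [1], [13]).

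**Lemma 1.** *Let $sp=2$, let (7) hold, and let $e\in U$, $e\ge m$. If $v\in V$ and $\int e^3q(v)<\infty$, there are $v_\lambda\in V\cap W^{2,\infty}(\Omega)$ with $\int e^3q(v-v_\lambda)\to0$ as $\lambda\to\infty$.*

Proof. Extend $e$ to a function in $W^{s,p}(\mathbb R^2)\subset BMO$ and replace it by $\max(e,m)\in BMO$. If $e_Q$ is its mean over a square $Q$, both $e/e_Q$ and $e_Q/e$ are at most $1+|e-e_Q|/m$. By the John–Nirenberg inequality, $e^3$ is therefore a Muckenhoupt $A_2$ weight.

The functions $e,v,\nabla v$ lie in $L^r(\Omega)$ for all $r<\infty$, so $v\in W^{2,2}(\Omega,e^3)$. For an $A_2$ weight, every function of this weighted space on a bounded Lipschitz domain extends to the same space on $\mathbb R^2$ [7], and the maximal operator is bounded in the weighted $L^2$ space [11]. Extend $v$ in this way, with compact support. Let $O$ be the open set where the maximal function of $|v|+|\nabla v|+|\nabla^2v|$ exceeds $\lambda$. Then $\lambda^2\int_Oe^3\to0$.

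Take Whitney squares $Q_j$ of $O$, with sides $r_j$, and a Whitney partition of unity $\chi_j$ supported in $Q_j^*=\frac98Q_j$. For large $\lambda$ all $r_j$ are small. Fix a large constant $L$. Since $LQ_j$ meets the complement of $O$, the mean of $|\nabla v|+|\nabla^2v|$ over $LQ_j$ is at most $C\lambda$. The Poincaré inequality gives affine functions $l_j$ with $|\nabla l_j|\le C\lambda$ and

$$\int_{LQ_j}\big(|v-l_j|+r_j|\nabla(v-l_j)|\big)\le C\lambda r_j^4.\tag{9}$$

By the $L^1$ trace inequality, the integral of the same expression over $\partial\Omega\cap\frac L2Q_j$ is at most $C\lambda r_j^3$.

We replace $l_j$ by a function $\psi_j$ which satisfies the boundary conditions in $Q_j^*$ and

$$|\psi_j-l_j|+r_j|\nabla(\psi_j-l_j)|+r_j^2|\nabla^2\psi_j|\le C\lambda r_j^2\quad\text{on }LQ_j.\tag{10}$$

If $Q_j^*$ misses $\Gamma_1\cup\Gamma_2$, take $\psi_j=l_j$. If $Q_j^*$ meets $\Gamma_1$, then $v$ and $\nabla v$ vanish on a nearby arc of length $r_j$, and the trace estimate gives (10) with $\psi_j=0$.

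In the remaining case $v$ vanishes on a nearby $C^{1,1}$ arc of length $r_j$. Write it locally as $y=g(x)$, with $g(0)=g'(0)=0$, and write $l_j=a_0+a_1x+a_2y$. Since $|a_2g|\le C\lambda r_j^2$, the trace estimate gives $|a_0|+r_j|a_1|\le C\lambda r_j^2$. The set $\partial\Omega\cap Q_j^*$ lies in a boundary arc of length at most $Cr_j$. If this arc contains a point where two arcs of $\Gamma_2$ meet with different tangent lines, we apply the last estimate to both and take $\psi_j=0$. Otherwise $\Gamma_2\cap Q_j^*$ lies in a single $C^{1,1}$ graph, prolonged if necessary, and we take $\psi_j=a_2(y-g(x))$.

Put $v_\lambda=v-\sum_j\chi_j(v-\psi_j)$. Each term satisfies the boundary conditions. By (9) and (10) its $W^{2,1}$ norm is at most $C\lambda|Q_j|$. Thus the series converges in $W^{2,1}$, and $v_\lambda$ satisfies the boundary conditions too.

Almost everywhere outside $O$ we have $\nabla^2v_\lambda=\nabla^2v$ and $|\nabla^2v|\le\lambda$. In $O$ we have $v_\lambda=\sum\chi_j\psi_j$. For neighbouring squares, (9) and (10) give $|\psi_i-\psi_j|+r_j|\nabla(\psi_i-\psi_j)|\le C\lambda r_j^2$, so $|\nabla^2v_\lambda|\le C\lambda$ in $O$. Hence $v_\lambda\in V\cap W^{2,\infty}(\Omega)$ and

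$$\int_\Omega e^3q(v-v_\lambda)\le C\int_Oe^3(|\nabla^2v|^2+\lambda^2)\to0.\qquad\square$$

Proof of Theorem 1 for $sp=2$. By (8) and Lemma 1 with $e=m$, there is $v_0\in V\cap W^{2,\infty}$ with $v_0\ge\varphi+c_0/2$. Comparison with $v_0$ shows that the states $u(e)$, $e\in U_{ad}$, exist and are bounded in $V$.

From a minimizing sequence select a subsequence such that $e_n\rightharpoonup e\in U_{ad}$ in $U$, $e_n\to e$ in $L^3$ and a.e., and $u(e_n)\rightharpoonup u\in K$ in $V$. Egorov's theorem and weak lower semicontinuity give

$$\Pi_e(u)\le\liminf\Pi_{e_n}(u(e_n))\le\lim\Pi_{e_n}(v)=\Pi_e(v)\quad\text{for every }v\in K\cap W^{2,\infty}.$$

If $v\in K$ has finite energy and $0<t<1$, then $(1-t)v_\lambda+tv_0\in K$ for large $\lambda$, because $v_\lambda\to v$ uniformly. Letting $\lambda\to\infty$ and then $t\to0$, we obtain $\Pi_e(u)\le\Pi_e(v)$. Thus $u=u(e)$ and $J(e)=\lim J(e_n)$. $\square$

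Remark. If a bound $e\le m'$ is added to (5), then [3, Theorem 1] applies for every $s>0$, by compactness in $L^1$ and dominated convergence. The threshold below is due to the absence of such a bound.

## 2. The Counterexample

Assumption (7) is not needed in the next theorem.

**Theorem 2.** *Let $sp<2$ and $f\in L^2(\Omega)$, $f\ne0$. Suppose that*

$$u(m)\ge\varphi+c_0\quad\text{a.e. for some }c_0>0.\tag{11}$$

*Then every neighbourhood of $u(m)$ in $V$ contains a function $z\in K$ with the following properties:*

*(a) $u(e_n)\to z$ uniformly for some sequence $e_n\in U_{ad}\cap C^\infty(\bar\Omega)$;*

*(b) $z$ is not the state $u(e)$ of any measurable $e:\Omega\to[m,\infty)$.*

*In particular, for $z_d=z$ the infimum in Problem P is zero and is not attained.*

Since (11) implies (8), the two theorems give the exact threshold.

**Corollary.** *Let (7) and (11) hold, with $f\in L^2(\Omega)$, $f\neq0$. Problem P is solvable for every $z_d\in L^2(\Omega)$ if and only if $sp\ge2$. In particular, for such data $H^2$ can be replaced by $H^s$ exactly when $s\ge1$.*

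The idea is to attach a short rib to the thinnest plate and to cut it along a Cantor set. The cuts are hinges, which in the limit transmit torque but no bending moment. The plate folds at the hinges. We show that any thickness which gives this folding finite energy does the same for a certain twisting, and this is incompatible with the transmitted torque. The contradiction will come from the following inequality.

Replacing $e,M,f$ by $e/m,M/m,f/m^3$, we assume $m=1$. Put $u_0=u(1)$. By (11), $\int q(u_0,v)=[f,v]$ for all $v\in V$.

**Lemma 2.** *Let $z=u(e)$ for a measurable $e\ge1$, and let $z\ge\varphi+c_0/2$. If $w\in V$ and $q(w)\le\Lambda^2q(z)$ a.e., where $\Lambda\ge0$, then*

$$\Big|\int_\Omega q(u_0-z,w)\Big|\le\Lambda\int_\Omega q(u_0-z,z).\tag{12}$$

Proof. The function $w$ has finite energy, and $z+tw\in K$ for small $|t|$. Hence $\int e^3q(z,w)=[f,w]$, that is, $\int(e^3-1)q(z,w)=\int q(u_0-z,w)$. The same identity holds with $z$ in place of $w$. It remains to use $|q(z,w)|\le\Lambda q(z)$. $\square$

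We prove Theorem 2 in seven steps. The constants $C$ never depend on the parameters $\varepsilon,n$ or on the intervals introduced below.

**Step 1. Notation.** Since $\Delta^2u_0=f$, we have $u_0\in H^4_{loc}\subset C^2(\Omega)$. If $\nabla^2u_0$ were a multiple of the identity at every point, $u_0$ would be a quadratic polynomial and $f$ would vanish. Hence we can choose the origin in $\Omega$ and rotate the axes so that

$$\kappa_1=\partial_{xx}u_0(0)\ne0,\qquad\kappa_2=\partial_{xy}u_0(0)\ne0.\tag{13}$$

Let $P$ be the homogeneous quadratic polynomial with Hessian $\nabla^2u_0(0)$. Put $\sigma=2/p-s>0$ and $\alpha=\min(1/2,\sigma/3)$. Fix an even function $\eta\in C_0^\infty(-1,1)$ with $\eta\ge0$ and $\int\eta=1$. Write $\Sigma=[-1,1]\times\{0\}$, and let $B_r$ be the disc of radius $r$ about the origin.

Let $\ell_0=10^{-4}$ and $\ell_{k+1}=\ell_k^{3/2}$. The basic interval of generation 0 is $[\frac12,\frac12+\ell_0]$. A basic interval of generation $k$ has two children, the closed intervals of length $\ell_{k+1}$ at its ends. Distinct intervals of generation $k$ are at least $\ell_{k-1}/2$ apart.

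Let $\mathcal C$ be the resulting Cantor set and $d(x)=\operatorname{dist}(x,\mathcal C)$. The *gaps* are the components of $(-1,1)\setminus\mathcal C$. For $t\le2$ the set $\{d\le t\}$ is covered by $C\log^2(4/t)$ intervals of length $t$. Consequently

$$\int_{\{d<R\}}d^{2\alpha-1}dx\le CR^\alpha,\qquad0<R\le2.\tag{14}$$

If a function is constant on each gap, its *jump* across a basic interval is its value on the adjacent gap to the right minus its value on the adjacent gap to the left. This jump is the sum of the jumps across the two children.

**Step 2. A limit problem.** Let $D$ be the Hilbert space of functions on $\mathbb R^2$ with square integrable Hessian, modulo affine functions. Its scalar product is $(\zeta,\psi)_D=\int q(\zeta,\psi)=\int\Delta\zeta\,\Delta\psi$. The traces $g=(g_1,g_2)=\nabla\zeta(\cdot,0)$ range over $\dot H^{1/2}(\mathbb R)^2$, modulo constants. We denote the harmonic extension to $y>0$ by a hat, and use in $\dot H^{1/2}$ the product $\langle g_1,g_2\rangle=\int_{y>0}\nabla\hat g_1\cdot\nabla\hat g_2$.

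The extension of $g$ with least norm is the one which is biharmonic in both half-planes. It equals $\zeta=G-|y|G_y+y\hat g_2$, where $G$ is harmonic, $G_x=\hat g_1$, and $G,G_y,\hat g_2$ are evaluated at $(x,|y|)$. Its Laplacian is $2\partial_x\hat g_1\pm2\partial_y\hat g_2$ for $\pm y>0$. Therefore

$$(\zeta,\psi)_D=4\langle g_1,\psi_x(\cdot,0)\rangle+4\langle g_2,\psi_y(\cdot,0)\rangle\quad\text{for every }\psi\in D.\tag{15}$$

For compactly supported $g$ and $y>0$, the Poisson formula gives

$$\nabla\zeta(x,y)=\int\Phi(x-t,y)g(t)\,dt,\qquad\Phi(t,y)=\frac{2y}{\pi(t^2+y^2)^2}\begin{pmatrix}y^2&-ty\\-ty&t^2\end{pmatrix}.\tag{16}$$

Let $\mathcal A$ consist of those $\zeta\in D$ for which $(P+\zeta)_x(\cdot,0)$ is constant on each gap and $(P+\zeta)_y(\cdot,0)$ is constant on $(-1,1)$. This is a closed affine subspace, and it contains a cut-off of $-P$. Let $\zeta_0$ be its element of least norm, and put $E_0=\|\zeta_0\|_D^2$. Let $\theta_I^0$ be the jump of $(P+\zeta_0)_x(\cdot,0)$ across $I$. Finally put

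$$T(g)=\int_{-1}^1\frac{x\,g(x)}{\sqrt{1-x^2}}\,dx.\tag{17}$$

**Lemma 3.** *(i) If $w\in H^2(\mathbb R^2)$ and $w(\cdot,0)=0$, then*

$$(\zeta_0,w)_D=-4\kappa_2T(w_y(\cdot,0)).\tag{18}$$

*(ii) Let $\beta_j>0$ and $2^k\sum_{j>k}\beta_j\to0$. There are basic intervals of arbitrarily large generation $k$ whose two children both satisfy $|\theta^0|>\beta_{k+1}$.*

Proof. Let $g_*$ be the trace of $\operatorname{Re}(X-\sqrt{X^2-1})$, where $X=x+iy$, $y>0$, and the root behaves like $X$ at infinity. Then $g_*(x)=x$ on $(-1,1)$. The $y$-derivative of this harmonic function is $-x/\sqrt{1-x^2}$ on $(-1,1)$ and zero on the rest of the axis. Hence $\langle g_*,g\rangle=T(g)$.

By (15), the two traces $g_1,g_2$ of $\nabla\zeta_0$ minimize their norms separately. The function $-\kappa_2g_*$ is admissible for $g_2$ and is orthogonal to all functions constant on $(-1,1)$. So $g_2=-\kappa_2g_*$, which proves (i).

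Suppose that all $\theta_I^0$ vanish. Then $g_1+\kappa_1x$ is constant on $(-1,1)$, and minimality gives $g_1=-\kappa_1g_*$. By (13) and the Euler equation, $T(g)=0$ for every $g\in\dot H^{1/2}$ constant on each gap. Let $\nu$ be the measure giving mass $2^{-k}$ to every interval of generation $k$. Its logarithmic energy is finite, because $\sum2^{-k}\log(1/\ell_k)<\infty$. Take for $g$ the distribution function of the left half of $\nu$ minus its right half. Then $g\in\dot H^{1/2}$ is constant on each gap, nonnegative, nonzero and supported in $(0,1)$. Thus $T(g)>0$, a contradiction.

Start from an interval with $\theta^0\ne0$ and pass repeatedly to the child with the larger $|\theta^0|$. We obtain intervals $I_k$ of generation $k$ with $|\theta^0_{I_k}|\ge c2^{-k}$, $c>0$. If (ii) failed, then $|\theta^0_{I_{k+1}}|\ge|\theta^0_{I_k}|-\beta_{k+1}$ for all large $k$, and so $\liminf|\theta^0_{I_k}|>0$. But for $g=(P+\zeta_0)_x(\cdot,0)\in H^{1/2}_{loc}$ we have

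$$|\theta^0_{I_k}|^2\le C\int_{3I_k}\int_{3I_k}\frac{|g(x)-g(t)|^2}{|x-t|^2}\,dx\,dt\to0.\qquad\square$$

**Step 3. Comparison functions.** Choose the representative of $\zeta_0$ so that $(P+\zeta_0)_y=0$ on $\Sigma$. Continue $g=(P+\zeta_0)(\cdot,0)$ from the two outer gaps affinely beyond $[-1,1]$. Then $g\in H^{3/2}_{loc}$, and the Fourier transform shows that

$$v^*(x,y)=\int g(x-yt)\eta(t)\,dt$$

belongs to $H^2_{loc}(\mathbb R^2)$. We have $v^*(x,y)=g(x)$ for $|y|<d(x)$.

The function $P+\zeta_0-v^*$ has zero Cauchy data on $\Sigma$. It can be made to vanish near $\Sigma$ by an arbitrarily small change in $H^2$: localize it, dilate it slightly, and use the density of test functions in $H^2_0$ of each half-plane. We can also cut off at infinity, after subtracting an affine function given by the Poincaré inequality on a large annulus. Hence for every $\varkappa>0$ there is a compactly supported $\tilde\zeta\in H^2(\mathbb R^2)$ such that

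$$\|\tilde\zeta\|_D^2\le E_0+\varkappa,\qquad P+\tilde\zeta-v^*\text{ is affine near }\Sigma.\tag{19}$$

Next we concentrate the folding in narrow slits. The integral of $|v^*_{xx}|^2$ over the strip $\ell_n<y<\ell_n^{5/6}$ tends to zero. The integral of $dy/y$ over the same range is a fixed multiple of $(3/2)^n$. We can therefore choose $\delta_n\in(\ell_n,\ell_n^{5/6})$ so that, with $r_n=(3/2)^n\delta_n$,

$$r_n\int|v^*_{xx}(x,\delta_n)|^2dx\to0,\qquad2^n(\delta_n/r_n)^3\to0,\qquad r_n/\ell_{n-1}\to0.\tag{20}$$

From now on $n$ is large. Take $\chi\in C_0^\infty(-3,3)$ equal to 1 on $[-2,2]$, and put

$$v_n^*(x,y)=v^*(x,y)+\chi(y/r_n)\big[v^*(x,\delta_n)-v^*(x,y)\big].$$

In the strip $|y|<3r_n$ the Hessian of the bracket tends to zero in $L^2$, by (20). In this strip the bracket vanishes unless $d(x)\le3r_n$, and the latter set consists of disjoint intervals of length at most $7r_n$. The Poincaré inequality in $x$ thus controls the terms with derivatives of $\chi$. We obtain

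$$\|v_n^*-v^*\|_{H^2}\to0,\qquad\nabla^2v_n^*=0\text{ on }\mathcal N_n=\{d(x)>\delta_n,\ |y|<\max(d(x),2r_n)\}.\tag{21}$$

**Step 4. The thicknesses and the target.** For $0<\varepsilon\le1/100$ put

$$h=\varepsilon d^{1+\alpha},\qquad h_n=\max\{h,\min(r_n,2r_n-d)\},\qquad Z_n=\{|x|<1,\ d(x)>2\delta_n,\ |y|<h_n(x)\}.$$

The functions $h,h_n$ are 1-Lipschitz on $(-1,1)$. Moreover $h_n=r_n$ where $d\le r_n$, and $h_n=h$ where $d\ge2r_n$.

For $t=1,\frac12,\frac14,\dots$ consider the part of $Z_n$ where $t\le d<2t$. Cover its portion with $d\ge2r_n$ by at most $C\varepsilon^{-1}t^{-\alpha}\log^2(4/t)$ discs of radius $\varepsilon t^{1+\alpha}$. Its portion with $d<2r_n$ is empty unless $\delta_n<t<2r_n$; cover it by at most $C2^nr_n/t\le C3^n$ discs of radius $t/10$. The centres are taken in the respective portions.

To each disc attach a standard nonnegative smooth bump, equal to $\varepsilon^{-1}t^{-\alpha}$ on the disc and supported in the doubled disc. The finite sum $b_n$ of these bumps satisfies

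$$b_n\ge\varepsilon^{-1}d^{-\alpha}\text{ on }Z_n,\tag{22}$$

$$\operatorname{supp}b_n\subset\mathcal N_n\cap\big(\{|x|\le1+2\varepsilon,\ |y|\le4h\}\cup\{d\le3r_n,\ |y|\le2r_n\}\big).\tag{23}$$

A standard bump of height 1 and radius $r\le1$ has $U$-norm at most $Cr^\sigma$. Hence, for $0<\rho\le1$,

$$\|b_n(\cdot/\rho)\|_U\le C\varepsilon^{-2}\rho^\sigma\Big(\sum_tt^{\sigma-2\alpha}\log^2(4/t)+3^nr_n^{\sigma-\alpha}\Big)\le C\varepsilon^{-2}\rho^\sigma.$$

Fix $\rho=\rho(\varepsilon)\le\varepsilon$ so small that all the smooth functions $e_n=1+b_n(\cdot/\rho)$ belong to $U_{ad}$.

Let $u_n$ minimize $\Pi_{e_n}$ over the whole of $V$. On $\Omega_\varepsilon=\Omega/\rho$, which contains $B_3$ for small $\varepsilon$, define

$$P_\varepsilon(X)=\frac{u_0(\rho X)-u_0(0)-\rho\nabla u_0(0)\cdot X}{\rho^2},\qquad\zeta_n(X)=\frac{(u_n-u_0)(\rho X)}{\rho^2},\qquad v_n=P_\varepsilon+\zeta_n.$$

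Then $P_\varepsilon\to P$ in $C^2_{loc}$ as $\varepsilon\to0$. The function $\zeta_n$ minimizes, over the rescaled space $V$, the functional

$$\mathcal E_n(\zeta)=\int_{\Omega_\varepsilon}q(\zeta)+\int\big((1+b_n)^3-1\big)q(P_\varepsilon+\zeta).$$

Compare it with $\tilde\zeta+v_n^*-v^*+\chi_0(P-P_\varepsilon)$, where $\chi_0\in C_0^\infty(B_3)$ equals 1 on $B_2$. For small $\varepsilon$ and large $n$ the second integral vanishes on this function, by (19), (21) and (23). Since $\varkappa$ is arbitrary,

$$\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\mathcal E_n(\zeta_n)\le E_0.\tag{24}$$

In particular, for small $\varepsilon$ and $n\ge n(\varepsilon)$ we have $\|u_n-u_0\|_{H^2}\le C\rho$. Thus $u_n\ge\varphi+c_0/2$, and so $u_n=u(e_n)$. By (22) we also have

$$\int_{B_3}|\nabla^2v_n|^2+\int_{Z_n}\varepsilon^{-3}d^{-3\alpha}|\nabla^2v_n|^2\le C.\tag{25}$$

For each small $\varepsilon$ pass to a subsequence such that $u_n\rightharpoonup z_\varepsilon$ in $V$ and $\mathcal E_n(\zeta_n)\to E_\varepsilon$. Denote the weak limits of $\zeta_n,v_n$ by $\zeta_\varepsilon,v_\varepsilon$. The function $z_\varepsilon$ has property (a), it satisfies $z_\varepsilon\ge\varphi+c_0/2$, and $z_\varepsilon\to u_0$ in $V$ as $\varepsilon\to0$. It remains to prove (b) for small $\varepsilon$.

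The Euler equation for $\zeta_n$ and (23) give

$$\Delta^2\zeta_\varepsilon=0\quad\text{in }B_3\cap\{|y|>4h(x)\}.\tag{26}$$

From $\int e_n^3q(u_n)=\int q(u_0,u_n)$ we get $\rho^2\mathcal E_n(\zeta_n)=\int q(u_0-u_n,u_0)$. The right-hand side is weakly continuous in $u_n$. Therefore

$$\rho^{-2}\int_\Omega q(u_0-z_\varepsilon,z_\varepsilon)=E_\varepsilon-\int_{\Omega_\varepsilon}q(\zeta_\varepsilon).\tag{27}$$

**Step 5. The slopes along the rib.** For $x$ in a gap put $F(x)=\int\nabla v_\varepsilon(x,th(x))\eta(t)\,dt$. In this step $x$ is restricted to $(-1,1)$.

**Lemma 4.** *We have $F=S+A$, where the component $S_1$ is constant on each gap, $S_2$ is constant, and $A$ is absolutely continuous on $[-1,1]$, with $A(-1)=0$ and*

$$\int_{\{d<R\}}|A'|\le C\varepsilon R^{\alpha/2},\qquad0<R\le2.\tag{28}$$

*Let $\theta_I^\varepsilon$ be the jump of $S_1$ across a basic interval $I$, and let $S_I$ be the value of $S$ on the adjacent gap to the left. Then*

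$$|\theta_I^\varepsilon|\le C,\qquad\int_I|S-S_I|\le C|I|.\tag{29}$$

*As $\varepsilon\to0$,*

$$\theta_I^\varepsilon\to\theta_I^0\text{ for each }I,\qquad\nabla^2\zeta_\varepsilon\to\nabla^2\zeta_0\text{ in }L^2(B_3),\qquad E_\varepsilon-\int_{\Omega_\varepsilon}q(\zeta_\varepsilon)\to0.\tag{30}$$

Proof. Define $F_n$ in the same way from $v_n$ and $h_n$. It is absolutely continuous, and $|F_n'|\le Ch_n^{-1}\int_{|y|<h_n}|\nabla^2v_n|\,dy$. By the Schwarz inequality, (25) and (14),

$$\int_{\{2\delta_n<d<R\}}|F_n'|\le C\Big(\int_{\{d<R\}}\frac{\varepsilon^3d^{3\alpha}}h\Big)^{1/2}\le C\varepsilon R^{\alpha/2}.\tag{31}$$

Where $d\le r_n$, the second component is $F_{n,2}=-r_n^{-2}\int v_n(x,y)\eta'(y/r_n)\,dy$. There we have $|F_{n,2}''|\le Cr_n^{-2}\int_{|y|<r_n}|\nabla^2v_n|\,dy$. Let $L$ be one of the $2^n$ components of $\{d\le2\delta_n\}$, and let $L'\supset L$ be the corresponding component of $\{d\le3\delta_n\}$. Then

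$$\int_L|F_{n,2}'|\le C\int_{L'\setminus L}|F_{n,2}'|+C\delta_n\int_{L'}|F_{n,2}''|.$$

The last term is at most $C(\delta_n/r_n)^{3/2}\|\nabla^2v_n\|_{L^2(L'\times(-r_n,r_n))}$. Summing over $L$ and using (20), (25) and (31), we find

$$\int_{\{d\le2\delta_n\}}|F_{n,2}'|\to0.\tag{32}$$

On compact subintervals of the gaps $F_n\rightharpoonup F$ in $H^1$. Let $F'$ be the derivative taken on the gaps, and put $A(x)=\int_{-1}^xF'$ and $S=F-A$. Then (28) follows from (31), and $S$ is constant on each gap. For points $x<x'$ in gaps and small $R$, (31) and (32) give

$$\Big|F_2(x')-F_2(x)-\int_{(x,x')\cap\{d\ge R\}}F_2'\Big|\le C\varepsilon R^{\alpha/2}.$$

Letting $R\to0$ shows that $S_2$ is constant.

For $|y|\le Y$ and almost every $x$ with $h(x)\le Y$ we have

$$|F(x)-\nabla v_\varepsilon(x,y)|\le\int_{-Y}^Y|\nabla^2v_\varepsilon(x,t)|\,dt.\tag{33}$$

Use this on $3I$ with $Y=|I|$, average over $y$, and apply the Poincaré inequality in $3I\times(-Y,Y)$. This gives $\int_{3I}|F-c|\le C|I|$ for a constant vector $c$. The same holds for $S$, because $|A|\le C\varepsilon$. Since $S$ is constant on each component of $3I\setminus I$, we obtain (29).

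Finally, (33) with $y=0$ and $Y=2\varepsilon$ gives $\|\nabla v_\varepsilon(\cdot,0)-S\|_{L^2(-1,1)}\le C\varepsilon^{1/2}$. Hence, after subtraction of affine functions, every weak $H^2_{loc}$ limit point $\zeta$ of $\zeta_\varepsilon$ lies in $\mathcal A$. Along the corresponding subsequence, lower semicontinuity and (24) yield

$$E_0\le\|\zeta\|_D^2\le\liminf\int_{\Omega_\varepsilon}q(\zeta_\varepsilon),\qquad\int_{\Omega_\varepsilon}q(\zeta_\varepsilon)\le E_\varepsilon,\qquad\limsup E_\varepsilon\le E_0.$$

So $\zeta=\zeta_0$, and both $E_\varepsilon$ and $\int q(\zeta_\varepsilon)$ tend to $E_0$. The Hessians thus converge strongly. Modulo constants, $S$ converges in $L^2(-1,1)$ to $\nabla(P+\zeta_0)(\cdot,0)$. This proves (30). $\square$

**Step 6. A pointwise lower bound for the curvature.** Put $\gamma=\alpha/8$.

**Lemma 5.** *There are $C_1$ and $j_0$, independent of $\varepsilon$, with the following property. If $I$ is a basic interval of generation $j\ge j_0$, $\ell_j/10\le|y|\le\ell_{j-1}$ and $\operatorname{dist}(x,I)\le11|y|$, then*

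$$|\theta_I^\varepsilon|\le C_1\big(|y|\,|\nabla^2v_\varepsilon(x,y)|+\ell_{j-1}^\gamma\big).\tag{34}$$

Proof. Let $y>0$; the other case follows by reflection. Put $I^*=I$ if $y\le\ell_j^{4/5}$, and otherwise let $I^*$ be the parent of $I$. Let $k$ be the generation of $I^*$, let $I_1,I_2$ be its children, and pick $x_i\in I_i$. If $j_0$ is large, then in both cases $\ell_k^{6/5}\le y\le\ell_k^{4/5}$. Hence

$$\ell_{k+1}\le y^{5/4},\qquad\ell_{k-1}\ge y^{5/6}.$$

Thus, seen from the height $y$, the nearby part of $\mathcal C$ looks like at most two points.

Put $R=y^{1-\alpha/4}$, $Y=R^{1+\alpha}$ and $W=(x-R,x+R)$. For large $j_0$ we have $2Y\le y\le R/2$, and $W$ lies in the union of $I^*$ and its two adjacent gaps. Also $d\le3R$ and $4h\le Y$ on $(x-2R,x+2R)$.

Subtract a suitable affine function from $\zeta_\varepsilon$, and cut off between the circles of radii $2R$ and $3R$ about $(x,0)$. By the Poincaré inequality we obtain a function $\psi$ with $\|\nabla^2\psi\|_{L^2}\le C$. Its trace $g=\nabla\psi(\cdot,Y)$ satisfies $\|g\|_{L^1}\le\|\nabla^2\psi\|_{L^1}\le CR$.

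Let $\bar\psi$ be the extension (16) of $g$ above the line at height $Y$. Up to an additive constant, $\psi-\bar\psi$ has zero Cauchy data on this line, and its Hessian has $L^2$ norm at most $C$. By (26) it is biharmonic in the upper half-disc of radius $R$ about $(x,Y)$. Regularity up to a flat clamped boundary gives $|\nabla^2(\psi-\bar\psi)(x,y)|\le C/R$.

Put $y'=y-Y$ and $N(t)=y'(\partial_1\Phi)(x-t,y')$. Since $\nabla^2P_\varepsilon$ is bounded,

$$y'\partial_x\nabla v_\varepsilon(x,y)=\int N(t)g(t)\,dt+O(y/R),\qquad|N(t)|\le\frac{Cy^2}{(y+|x-t|)^3}.\tag{35}$$

We compare $g$ with the step function

$$S^*(t)=c+\sum_{i=1}^2\theta^\varepsilon_{I_i}\mathbf 1_{\{t>x_i\}}\binom10.$$

On $W$, up to a constant vector,

$$g=\big[A-\nabla P_\varepsilon(\cdot,Y)\big]+\big[\nabla v_\varepsilon(\cdot,Y)-F\big]+S.$$

The first bracket has oscillation at most $CR^{\alpha/2}$, by (28). The second has $L^1(W)$ norm at most $C(RY)^{1/2}$, by (33). By (29), $S$ differs from $S^*$ by a constant and a function of $L^1(W)$ norm at most $C\ell_{k+1}$.

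Choose $c$ to absorb the constants. Then $\|g-S^*\|_{L^1(W)}\le CR$. Together with $\|g\|_{L^1}\le CR$ and (29), this gives $|S^*|\le C$. Estimating separately on $W$ and outside $W$, we find

$$\int|N|\,|g-S^*|\le C\Big(R^{\alpha/2}+\frac{(RY)^{1/2}+\ell_{k+1}}y+\frac{y^2}{R^2}\Big)\le Cy^\gamma.$$

The integral $\int NS^*$ is given explicitly by (16). With $t_i=(x-x_i)/y'$, formula (35) becomes

$$y'\partial_x\nabla v_\varepsilon(x,y)=\frac2\pi\sum_{i=1}^2\frac{\theta^\varepsilon_{I_i}}{(1+t_i^2)^2}\binom1{-t_i}+O(y^\gamma).$$

Consequently, for every polynomial $Q(t)=a_0+a_1t$,

$$\Big|\sum_{i=1}^2\theta^\varepsilon_{I_i}\frac{Q(t_i)}{(1+t_i^2)^2}\Big|\le C(|a_0|+|a_1|)\big(y|\nabla^2v_\varepsilon(x,y)|+y^\gamma\big).\tag{36}$$

If $I=I^*$, then $|t_1|,|t_2|\le42$, and we let $Q$ interpolate $(1+t^2)^2$ at $t_1,t_2$. Otherwise we may number the children so that $I=I_1$. Then $|t_1|\le42$ and $|t_1-t_2|\ge1/2$, and we take $Q(t)=(1+t_1^2)^2(t-t_2)/(t_1-t_2)$. In both cases the coefficients of $Q$ are bounded by an absolute constant, and the left side of (36) is $|\theta_I^\varepsilon|$. $\square$

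**Step 7. The twisting test function.** Put

$$\beta_j=C_1\sum_{i\ge j}2^{i-j}\ell_{i-1}^\gamma,\qquad\tau_I=\big(|\theta_I^\varepsilon|-\beta_j\big)^+\quad\text{for }I\text{ of generation }j\ge1.$$

Since $\beta_j\ge2\beta_{j+1}$ and the jumps are additive, $\tau_I$ does not exceed the sum of the values of $\tau$ on the children of $I$. At the points described in Lemma 5 we have

$$\tau_I\le C_1|y|\,|\nabla^2v_\varepsilon(x,y)|.\tag{37}$$

The sequence $\beta_j$ satisfies the hypothesis of Lemma 3(ii). By that lemma and (30), we can fix a basic interval $I^*$ of generation $k\ge j_0$ and a number $\lambda>0$, both independent of $\varepsilon$, so that the left and right children $I_1,I_2$ of $I^*$ satisfy $\tau_{I_i}\ge\lambda$ for all small $\varepsilon$.

As in Frostman's lemma, give $I_i$ the mass $\lambda$ and divide it successively among the descendants, never giving an interval $I$ more than $\tau_I$. This is possible by the subadditivity of $\tau$. We obtain positive measures $\omega_i$ of mass $\lambda$ on $\mathcal C\cap I_i$. Their sum $\omega$ satisfies $\omega(I)\le\tau_I$ for all basic intervals of generation greater than $k$.

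Let $g$ be the distribution function of $\omega_1-\omega_2$. It is nonnegative, is supported in $I^*$, and equals $\lambda$ between $I_1$ and $I_2$. Hence $T(g)\ge\lambda\ell_k/4$. Define

$$w(x,y)=y\,\chi_1(y/\ell_k)\int g(x-yt)\eta(t)\,dt,$$

where $\chi_1\in C_0^\infty(-\frac15,\frac15)$ equals 1 on $[-\frac1{10},\frac1{10}]$. We claim that

$$|\nabla^2w|\le C|\nabla^2v_\varepsilon|\quad\text{a.e. in }\Omega_\varepsilon.\tag{38}$$

For $0<|y|<\ell_k/10$, differentiation gives

$$|\nabla^2w(x,y)|\le\frac C{|y|}\,\omega\big([x-|y|,x+|y|]\big).$$

Choose $j>k$ with $\ell_j/10\le|y|\le\ell_{j-1}/10$. The interval $[x-|y|,x+|y|]$ meets at most one basic interval $I$ of generation $j$. Its $\omega$-measure is therefore zero or at most $\tau_I$, and (37) applies.

For $\ell_k/10\le|y|\le\ell_k/5$ we have $|\nabla^2w|\le C\lambda/|y|$. On this part of the support of $w$, $\operatorname{dist}(x,I_1)\le\ell_k+|y|\le11|y|$. So (37) applies with $I=I_1$. This proves (38).

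Thus $w$ has compact support in $B_2$ and belongs to $H^2$ in both half-planes. Near each point of the axis outside $\mathcal C$ it is a constant multiple of $y$. The Cauchy data from the two sides therefore agree almost everywhere. It follows that $w\in H^2(\mathbb R^2)$, $w(\cdot,0)=0$ and $w_y(\cdot,0)=g$.

By (38) and (25), $\|\nabla^2w\|_{L^2}\le C$ uniformly in $\varepsilon$. Now (18) and (30) give

$$\Big|\int q(\zeta_\varepsilon,w)\Big|\ge|\kappa_2|\lambda\ell_k-o(1)\qquad(\varepsilon\to0).\tag{39}$$

Suppose that $z_\varepsilon=u(e)$ for a measurable $e\ge1$. By (38), Lemma 2 applies to $\rho^2w(\cdot/\rho)\in V$, with $\Lambda$ independent of $\varepsilon$ and $e$. Together with (27) it yields

$$\Big|\int q(\zeta_\varepsilon,w)\Big|\le\Lambda\Big(E_\varepsilon-\int_{\Omega_\varepsilon}q(\zeta_\varepsilon)\Big).$$

The right side tends to zero by (30). Since $\kappa_2\ne0$, this contradicts (39) for all sufficiently small $\varepsilon$. Hence $z=z_\varepsilon$ has property (b), and Theorem 2 is proved. $\square$

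Remark. The norm of $U$ entered the construction only through the bound $Cr^\sigma$, $\sigma>0$, for a bump of radius $r$. Theorem 2 therefore holds also for $U=W^{1,1}(\Omega)$ and $U=BV(\Omega)$. We make no assertion of nonexistence for the boundary cost of [3], or for states defined by minimizing (3) only over the closure of the smooth functions in the weighted energy norm.

## REFERENCES

[1] ACERBI, E., FUSCO, N.: An approximation lemma for $W^{1,p}$ functions. In: Material Instabilities in Continuum Mechanics. Oxford University Press 1988, 1–5.

[2] BALCI, A. Kh., DIENING, L., SURNACHEV, M.: New examples on Lavrentiev gap using fractals. Calc. Var. Partial Differential Equations 59 (2020), No. 180; arXiv:1906.04639.

[3] BOCK, I., LOVÍŠEK, J.: An optimal control problem for an elliptic variational inequality. Math. Slovaca 33 (1983), 23–28.

[4] BRIANE, M., CASADO-DÍAZ, J.: Homogenization of stiff plates and two-dimensional high-viscosity Stokes equations. Arch. Ration. Mech. Anal. 205 (2012), 753–794.

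[5] BUTTAZZO, G., CASADO-DÍAZ, J., MAESTRE, F.: Optimal coefficients for elliptic PDEs. arXiv:2512.08431.

[6] BUTTAZZO, G., KOGUT, P. I.: Weak optimal controls in coefficients for linear elliptic problems. Rev. Mat. Complut. 24 (2011), 83–94; arXiv:1012.3290.

[7] CHUA, S.-K.: Extension theorems on weighted Sobolev spaces. Indiana Univ. Math. J. 41 (1992), 1027–1076.

[8] JOHNSON, R. L., NEUGEBAUER, C. J.: Properties of BMO functions whose reciprocals are also BMO. Z. Anal. Anwend. 12 (1993), 3–11.

[9] KOGUT, P. I., LEUGERING, G.: Optimal $L^1$-control in coefficients for Dirichlet elliptic problems: $H$-optimal solutions. Z. Anal. Anwend. 31 (2012), 31–53.

[10] LURIE, K. A., FEDOROV, A. V., CHERKAEV, A. V.: Regularization of optimal design problems for bars and plates, Parts 1 and 2. J. Optim. Theory Appl. 37 (1982), 499–543.

[11] MUCKENHOUPT, B.: Weighted norm inequalities for the Hardy maximal function. Trans. Amer. Math. Soc. 165 (1972), 207–226.

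[12] MURAT, F.: Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients. Ann. Mat. Pura Appl. 112 (1977), 49–68.

[13] ZHIKOV, V. V.: Weighted Sobolev spaces. Sb. Math. 189 (1998), 1139–1170.

## Summary

The thickness of a plate with an obstacle is bounded from below by a positive constant and ranges over a ball of $W^{s,p}$ containing that constant in its interior. An optimal thickness for the distributed tracking cost exists if $sp>2$, and also if $sp=2$ under assumptions (7), (8). If $sp<2$, every nonzero $L^2$ load under which the thinnest plate keeps a positive distance from the obstacle admits a desired deflection for which no optimal thickness exists.
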